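# A Batch Inequality for a Short Proof of the Unary Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unary Upper Bound of Zhang, Li and Zhang controls a triplet loss with $O(n^3)$ terms by a classification-type loss with one term per sample. Its known proof expands the loss into a five-fold sum and counts three kinds of terms, once for multiclass data and again for multilabel data. We show that both bounds are expectations of one inequality about a batch with two points per label. The negatives in this batch are its own anchors, so symmetry disposes of their contribution before anything is counted. The multiclass bound then takes one display, and the multilabel bound needs two elementary probabilities. All constants are unchanged, and the ranking loss need not be monotone. We also make explicit the conventions used in the original multilabel proof, and show that the statement is false without them.

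## I. Introduction

Supervised hashing learns short codes whose distances reflect semantic similarity. A common training objective sums a ranking loss over all triplets formed by an anchor, a similar point and a dissimilar point. There are cubically many such triplets.

Zhang, Li and Zhang [1] attach a center to each label and bound this objective by a sum over single samples. Their result has two forms: Eq. (7) of [1] for balanced multiclass data, and Proposition 1 of [1] for random multilabel data.

The geometry behind the result is just the triangle inequality, and most of the proof is bookkeeping. Each form is expanded over three samples and two labels. The terms belonging to the anchor, the positive and the negative are then counted and re-indexed separately. This makes six counts in all, and the multilabel case ends with three further summation identities.

### A. Our Proposal

We prove the bound on a small batch first and average afterwards. The batch holds one anchor and one positive for each label, and the anchor of each label also serves as a negative for the others. Dissimilarity is symmetric, so every anchor is used as a negative exactly as often as it is used as an anchor. The negative's error can therefore be moved to the anchor, whatever the labels are.

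This paper makes three contributions.

1. We derive both forms of the Unary Upper Bound from one deterministic batch inequality. The five-fold sums, the counts for the negative and the three summation identities are no longer needed.
2. We give the multilabel form a precise statement, with counterexamples to its other readings.
3. We show that the coefficient 2 in the multiclass form cannot be lowered.

Section II reviews earlier work. Section III proves the batch inequality and states the two bounds, and Section IV concludes. The appendices carry out the averaging. No outside result is used.

## II. Related Work

*1) Center-Based Bounds:* Movshovitz-Attias et al. [2] replace the positive and the negative by proxies and control the error by the triangle inequality. For general ranking losses this estimate is Eq. (6) of [1], and we reprove it as Eq. (2) below. Do et al. [3] obtain the multiclass bound for the difference of two distances, also by summing the estimate over all triplets. A sequel [4] to [1] treats correlated labels. It recalls the bound of [1] and computes the coefficients of its extension by an algorithm. The proof in [1] is the only earlier proof of both forms that we know.

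*2) Sampling by Class:* Batches with one pair of points per class were used by Sohn [5] for training with the $N$-pair loss. Writing a triplet risk as an expectation over class-conditional draws is standard; see Arora et al. [6].

The geometric estimate and the sampling scheme are thus borrowed. What we add is the use of the symmetry of such a batch in place of the triplet counts.

## III. Batch Inequality for the Unary Upper Bound

### A. Revisiting the Triplet Ranking Loss

The codes $\mathbf h_1,\dots,\mathbf h_n$ and the centers $\mathbf c_1,\dots,\mathbf c_C$, with $C\ge2$, lie in a metric space whose distance is written $|\mathbf x-\mathbf x'|$. The centers are arbitrary fixed points. A ranking loss is a function $g:[0,\infty)^2\to[0,\infty)$ such that

$$
|g(u,v)-g(u',v')|\le |u-u'|+|v-v'|. \tag{1}
$$

Every loss allowed by Eq. (3) of [1] has this property, including the hinge loss $[m+u-v]_+$. The monotonicity assumed there is not needed. Put

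$$
d_s(\mathbf x)=|\mathbf x-\mathbf c_s|,\qquad g_{st}(\mathbf x)=g\big(d_s(\mathbf x),d_t(\mathbf x)\big).
$$

Moving a point to $\mathbf c_s$ changes its distance from $\mathbf x$ by at most the length of the move. Hence Eq. (1) gives

$$
g(|\mathbf x-\mathbf x^+|,|\mathbf x-\mathbf x^-|)\le g_{st}(\mathbf x)+d_s(\mathbf x^+)+d_t(\mathbf x^-). \tag{2}
$$

### B. Batch Inequality and the Multiclass Bound

For any points $\mathbf a_s,\mathbf b_s$ $(1\le s\le C)$ and any symmetric nonnegative matrix $D$,

$$
\boxed{\ \sum_{s,t}D_{st}\,g(|\mathbf a_s-\mathbf b_s|,|\mathbf a_s-\mathbf a_t|)\le\sum_{s,t}D_{st}\big[g_{st}(\mathbf a_s)+d_s(\mathbf a_s)+d_s(\mathbf b_s)\big].\ } \tag{3}
$$

To see this, apply Eq. (2) to each term and use $\sum_{s,t}D_{st}d_t(\mathbf a_t)=\sum_{s,t}D_{st}d_s(\mathbf a_s)$.

Now let each sample have one label $y_i$, with $n/C$ samples in every class. As in [1], define

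$$
\mathcal L_{\rm t}=\sum_{i,j,k:\ y_i=y_j\ne y_k}g(|\mathbf h_i-\mathbf h_j|,|\mathbf h_i-\mathbf h_k|),\qquad
l_c(\mathbf x,s)=\frac1{C-1}\sum_{t\ne s}g_{st}(\mathbf x).
$$

The terms with $j=i$ are included, and omitting them only lowers the loss. The average of Eq. (3) over a random batch is the Unary Upper Bound

$$
\mathcal L_{\rm t}\le\Big(\frac nC\Big)^2(C-1)\sum_{i=1}^n\big[l_c(\mathbf h_i,y_i)+2|\mathbf h_i-\mathbf c_{y_i}|\big]. \tag{4}
$$

The average is written out in Appendix B-A.

### C. Tightness of the Bound

On the evidence of a simulation, Eq. (10) of [1] proposes replacing the 2 in Eq. (4) by a small $\lambda$. That proposal is not proved in [1], and no $\lambda<2$ works for all data.

Let $N=n/C$ and use the Hamming distance on $\{-1,1\}^n$. Let $\mathbf c_s$ equal $+1$ exactly at the indices of class $s$, and obtain $\mathbf h_i$ from $\mathbf c_{y_i}$ by flipping bit $i$. Take $g(u,v)=[2N+u-v]_+$.

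Then $l_c(\mathbf h_i,y_i)=g(1,2N-1)=2$. A triplet costs $g(2,2N-2)=4$ if $j\neq i$, and it costs 2 if $j=i$. The mean cost is $4-2/N$, while the proposed bound on the mean is $2+\lambda$. This forces $\lambda\ge2-2/N$ for every $N$.

### D. Multilabel Extension

Let sample $i$ have a label set $Y_i\subseteq\{1,\dots,C\}$, and put $r_{ij}=|Y_i\cap Y_j|$. The multilabel triplet loss is

$$
\mathcal L_{\rm mt}=\sum_{\substack{i,j,k\ \text{distinct}\\ Y_k\ne\emptyset,\ Y_i\cap Y_k=\emptyset}}r_{ij}\,g(|\mathbf h_i-\mathbf h_j|,|\mathbf h_i-\mathbf h_k|). \tag{5}
$$

**Proposition 1.** *Let the pairs $(\mathbf h_i,Y_i)$ be independent, and let each $Y_i$ contain each label independently with probability $p$. Then*

$$
\mathbb E[\mathcal L_{\rm mt}]\le(C-1)p^2n^2\,\mathbb E\sum_{i=1}^n\Big[q(|Y_i|)\,l_{mc}(\mathbf h_i,Y_i)+\big(Q+q(|Y_i|)\big)\sum_{s\in Y_i}|\mathbf h_i-\mathbf c_s|\Big], \tag{6}
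$$

*where*

$$
q(x)=\frac{C-x}{C-1}(1-p)^x,\qquad Q=(1-p)^2(1-p^2)^{C-2},\qquad
l_{mc}(\mathbf x,Y)=\frac1{C-|Y|}\sum_{s\in Y}\sum_{t\notin Y}g_{st}(\mathbf x),
$$

*and $l_{mc}=0$ when $|Y|=C$.*

The proof is in Appendix B-B. A code may be fixed, or it may depend in any way on its own labels. The pairs need not be identically distributed.

This is Proposition 1 of [1] with the conventions of its proof written out. That proof treats labels and samples as independent, treats the positive as a sample other than the anchor, and chooses a label of the negative. The printed bound also omits the expectation on its right side, although that side is random. Appendix B-C shows that the inequality fails if any one of these conventions is dropped.

## IV. Conclusion and Future Work

Both forms of the Unary Upper Bound are averages of Eq. (3). They differ only in the dissimilarity matrix $D$, which is constant for multiclass data and random for multilabel data. Eq. (3) itself assumes nothing about the labels, so it may also give closed formulas for models of the correlated labels considered in [4].

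## Appendix A. Notations and Definitions

A *draw from label $s$* has the law of $(\mathbf h_I,Y_I)$ conditioned on $s\in Y_I$, where $I$ is a uniform index independent of the data. In the multiclass case $Y_i=\{y_i\}$, so this is a uniform member of class $s$.

The *random batch* consists of two draws $(\mathbf a_s,A_s)$ and $(\mathbf b_s,B_s)$ from each label $s$, all $2C$ draws being independent. Its dissimilarity matrix

$$
D_{st}=\mathbf 1(A_s\cap A_t=\emptyset)
$$

is symmetric and has zero diagonal. We write $\mathcal B$ for the left side of Eq. (3) on this batch. All integrands below are nonnegative, so no integrability assumption is needed.

## Appendix B. Derivation of the Two Bounds

### A. Multiclass Case (Proof of Eq. (4))

Here $D_{st}=\mathbf 1(s\ne t)$. For $s\ne t$, the triple $(\mathbf a_s,\mathbf b_s,\mathbf a_t)$ is uniform among the triplets with labels $(s,s,t)$. Since $\mathbf b_s$ has the law of $\mathbf a_s$, Eq. (3) gives

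$$
\mathcal L_{\rm t}=\Big(\frac nC\Big)^3\mathbb E\mathcal B\le\Big(\frac nC\Big)^3(C-1)\sum_s\mathbb E\big[l_c(\mathbf a_s,s)+2d_s(\mathbf a_s)\big].
$$

Each expectation on the right is a mean over $n/C$ samples, so this is Eq. (4). ∎

### B. Multilabel Case (Proof of Proposition 1)

We may assume $0<p<1$, since otherwise $\mathcal L_{\rm mt}=0$. By the definition of a draw, every measurable $f\ge0$ satisfies

$$
\mathbb E\sum_{i:\,s\in Y_i}f(\mathbf h_i,Y_i)=np\,\mathbb E f(\mathbf a_s,A_s). \tag{7}
$$

In Eq. (5), the weight $r_{ij}$ is at most the number of pairs $(s,t)$ with $s\in Y_i\cap Y_j$ and $t\in Y_k$, and these pairs have $s\ne t$. Taking samples $i,j,k$ from three independent copies of the data leaves each expectation unchanged. Allowing equal indices then adds only nonnegative terms. So Eq. (7), applied in each copy, gives

$$
\mathbb E[\mathcal L_{\rm mt}]\le(np)^3\,\mathbb E\mathcal B. \tag{8}
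$$

The set $A_t$ contains $t$, and it contains each other label independently with probability $p$. Thus, for $t\ne s$,

$$
\mathbb E[D_{st}\mid\mathbf a_s,A_s]=(1-p)^{|A_s|}\,\mathbf 1(t\notin A_s),\qquad \mathbb E D_{st}=Q.
$$

The second formula holds because disjointness means that $t\notin A_s$, that $s\notin A_t$, and that none of the other $C-2$ labels lies in both sets.

The point $\mathbf b_s$ is independent of $D$ and has the law of $\mathbf a_s$. The expectation of Eq. (3) is therefore

$$
\mathbb E\mathcal B\le\sum_s\mathbb E\Big[(1-p)^{|A_s|}\sum_{t\notin A_s}\big(g_{st}(\mathbf a_s)+d_s(\mathbf a_s)\big)+(C-1)Q\,d_s(\mathbf a_s)\Big].
$$

Insert this in Eq. (8). By Eq. (7), one factor $np$ turns $\sum_s\mathbb E$ into $\mathbb E\sum_i\sum_{s\in Y_i}$, with $(\mathbf h_i,Y_i)$ in place of $(\mathbf a_s,A_s)$. Since $(C-x)(1-p)^x=(C-1)q(x)$, the result is Eq. (6). ∎

### C. Discussions

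*1) Softmax forms:* Let $\sigma_s(\mathbf x)=-\log\big(e^{-d_s(\mathbf x)}/\sum_l e^{-d_l(\mathbf x)}\big)$. The loss $g(u,v)=\log(1+e^{u-v})$ satisfies Eq. (1), and $g_{st}\le\sigma_s$ for $t\ne s$. For this loss, both bounds therefore hold with the softmax losses $\sigma_{y_i}(\mathbf h_i)$ and $\sum_{s\in Y_i}\sigma_s(\mathbf h_i)$ in place of $l_c$ and $l_{mc}$.

In [1], the equality $g_{st}=\sigma_s$ is arranged by letting the loss depend on $\mathbf x,s,t$:

$$
g(u,v)=u+\log\Big(e^{-u}+e^{-v}+\sum_{l\ne s,t}e^{-d_l(\mathbf x)}\Big).
$$

For fixed $\mathbf x,s,t$ this function is nonnegative and satisfies Eq. (1), which is all that the proofs use. They apply unchanged, with $r_{ij}g$ read as a sum over $s\in Y_i\cap Y_j$ for any choice of $t\in Y_k$.

*2) Necessity of the conventions:* Let $R$ be the right side of Eq. (6). Unless stated otherwise, take $C=2$, $n=3$ and $p=1/5$, let all codes and centers coincide, and use the hinge loss with margin 1. Then $R=54p^3(1-p)^2<12p^2(1-p)^2$.

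- **No expectation on the right.** The right side vanishes when every $Y_i=\{1,2\}$, but $\mathbb E[\mathcal L_{\rm mt}]>0$.
- **Unlabeled negatives.** Triplets with $Y_k=\emptyset$ would alone contribute $12p^2(1-p)^2>R$.
- **The anchor as its own positive.** Triplets with $j=i$ would alone contribute $12p^2(1-p)^2>R$.
- **Dependent labels.** Take $n=6$ and give each sample exactly one uniform label, so that $p=1/2$. Then $\mathbb E[\mathcal L_{\rm mt}]=30$ and $R=27$.
- **Dependent samples.** Take $g(u,v)=[u]_+$. On the event $F=\{Y_1=Y_2=\{1\},\,Y_3=\{2\}\}$, move $\mathbf h_2$ to distance 1 from the common point. Then $\mathbb E[\mathcal L_{\rm mt}]=2\,\mathrm P(F)$, while $R\le27p^2\,\mathrm P(F)<2\,\mathrm P(F)$.

*3) Keeping the terms with $j=i$:* Suppose that $g$ is nondecreasing in its first argument, as in [1]. The argument for Eq. (8), with two copies of the data, bounds the expected total of these terms by

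$$
(np)^2\,\mathbb E\sum_{s,t}D_{st}\,g\big(d_s(\mathbf a_s),|\mathbf a_s-\mathbf a_t|\big).
$$

Eq. (3) with $\mathbf b_s=\mathbf c_s$ bounds this in turn by $R/(np)$. So Eq. (6) holds with these terms included if its right side is multiplied by $1+1/(np)$.
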